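# ON THE LEAST NUMBER OF STEPS OF GRADIENT RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast gradient descent can be if every step must lower the functional, while the positive multipliers may be chosen with full knowledge of it. For a coercive $C^1$ functional in the plane with a unique stationary point, seven steps suffice to reach the minimum point exactly, and in general six do not. With finitely many stationary points, seven steps reach any global minimum point, provided that neither the starting point nor the point of complete relaxation on its ray is stationary. In every dimension $p\ge3$ there are smooth coercive functionals with a unique stationary point for which the error after $n$ steps, with the best multipliers and the worst starting point in the unit ball, decays arbitrarily slowly.

**1.** I. M. Glazman ⁽¹⁾ studied gradient descent on the class $K$ of twice continuously differentiable functionals $\Phi$ on the Euclidean space $\mathcal E_p$ that satisfy $\Phi(\infty)=\infty$ and have a unique stationary point $\check x$. He considered **relaxation processes**

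$$x_{n+1}=x_n-\gamma_n\nabla\Phi(x_n),\qquad \gamma_n>0,\qquad \Phi(x_{n+1})<\Phi(x_n). \tag{1}$$

He proved that a process (1) converging to $\check x$ exists for every $x_0$, and gave a universal algorithm that constructs one. Only the ends of a step are compared in (1), so a step may pass over higher values of $\Phi$.

Here we determine how far the existence statement can be strengthened. For a positive-definite quadratic functional some process (1) terminates at $\check x$ within $p$ steps: one takes the reciprocals of the eigenvalues in increasing order. For the class $K$ the answer depends on the dimension.

For $p=2$, finite termination survives in the whole class, and the exact worst-case number of steps is **seven** (Theorems 1 and 2). Convexity and nondegeneracy are not needed. Under a proviso on the first step, the bound even holds for the global minimum of a functional with finitely many stationary points.

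For $p\ge3$ no rate, uniform over starting points in a ball, can be guaranteed, however the multipliers are chosen (Theorem 3).

Theorem 1 is an existence theorem and gives no efficient way of finding the multipliers. In Theorem 3 the functional is fixed, but the bad starting points depend on the number of steps.

**2.** Finite termination of gradient methods has been studied for quadratic functionals. For example, Yuan ⁽²⁾ gave a monotone rule that terminates on two-dimensional ones.

For smooth convex functionals, Altschuler and Parrilo ⁽³⁾ showed that the choice of multipliers alone accelerates descent. Lower bounds for predetermined multipliers were proved in ⁽⁴⁻⁶⁾, and adaptive rules were studied in ⁽⁷, ⁸⁾. In those lower bounds the functional is chosen after the rule. The planar examples of Bolte and Pauwels ⁽⁹⁾ and of Zuo ⁽¹⁰⁾ also concern particular rules. Chain constructions such as ⁽¹¹⁾ defeat all multipliers at once, but their dimension grows with the number of steps. Theorem 3 defeats all processes (1) in dimension three.

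I know of no published bound of the kind in Theorem 1. Its proof uses H. Hopf's continuous argument of the secant of a simple curve ⁽¹²⁾. The use of spiral valleys as counterexamples goes back to Curry ⁽¹³⁾.

**3.** In items 3–5, let $\Phi\in C^1(\mathcal E_2)$ satisfy $\Phi(\infty)=\infty$ and have finitely many stationary points. Let $\check x$ be a global minimum point. Fix a nonstationary $x_0$, and denote by $R_k$ the set of points reachable from $x_0$ in at most $k$ steps (1).

The **direction** at a nonstationary point is that of $-\nabla\Phi$. The **point of complete relaxation** $m$ is the first point of the ray $x_0-t\nabla\Phi(x_0)$, $t>0$, at which the derivative of $\Phi$ along the ray vanishes.

**Lemma 1.** *Let $\Gamma$ be a path in $R_k$ free of stationary points, and let $\Phi(y)<\min_\Gamma\Phi$. Let $\alpha$ and $\beta$ be continuous branches along $\Gamma$ of $\arg(-\nabla\Phi(x))$ and $\arg(y-x)$. If $\alpha-\beta$ takes a value in $2\pi\mathbb Z$, then $y\in R_{k+1}$.*

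**Proof.** The ray from the corresponding point of $\Gamma$ passes through $y$. ∎

**Lemma 2.** *If a nonstationary point $u\in R_k$ is a local maximum point of $|x-\check x|$ on a set $\{\Phi\le c\}$, then $\check x\in R_{k+1}$.*

**Proof.** The vector $\nabla\Phi(u)$ is a positive multiple of $u-\check x$. Otherwise some displacement would lower $\Phi$ and increase the distance. ∎

Until the end of item 4 we assume, aiming at a contradiction, that

$$\nabla\Phi(m)\ne0,\qquad \check x\notin R_7. \tag{2}$$

**Lemma 3.** *Let $G_\eta$, $0<\eta<\eta_0$, be closed convex sets containing a nonstationary point $a$, with $G_{\eta'}\subset\operatorname{int}G_\eta$ for $\eta<\eta'$. Suppose that $\Phi(a)<c$ and that $G_\eta\cap\{\Phi<c\}\subset R_k$ for all $\eta$, where $k\le3$. Then for some $\eta$ there is a path in $G_\eta\cap R_k$, free of stationary points, from $a$ to a point $z\in\partial G_\eta$, such that $z$ is a local minimum point of $\Phi$ on $G_\eta$, the value $\Phi(z)$ is not critical, and $\Phi>\Phi(z)$ on the rest of the path.*

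**Proof.** Let $D_\eta$ be the component of $G_\eta\cap\{\Phi<c\}$ containing $a$. The functional attains its minimum $c_\eta$ on $D_\eta$.

Suppose it does so at a point $u\in\operatorname{int}G_\eta$. Stationary points are isolated, so $u$ is a strict local minimum point. Take a small disk in $R_k$ about $u$, and a number $c'$ strictly between $\Phi(u)$ and the minimum of $\Phi$ on its boundary. Apply Lemma 2 to the point of $\{\Phi\le c'\}$ in this disk that is farthest from $\check x$. This gives $\check x\in R_{k+1}$, contrary to (2).

Thus all minimum points lie on $\partial G_\eta$. Since $D_{\eta'}\subset D_\eta\cap\operatorname{int}G_\eta$ for $\eta<\eta'$, the number $c_\eta$ increases strictly with $\eta$. Choose $\eta$ for which it is not a critical value. Removing finitely many points leaves $D_\eta$ path-connected. Join $a$ to a minimum point while avoiding the stationary points, and stop at the first minimum point met. ∎

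**Lemma 4.** *There are a nonstationary point $z'\in R_2$ and a closed half-plane $F$, bounded by the line through $z'$ along its direction, such that $F\cap\{\Phi<\Phi(z')\}\subset R_3$.*

**Proof.** Choose orthonormal coordinates in which $m=0$ and the directions at $x_0$ and $m$ are $e_1$ and $e_2$. Let $Q$ be the closed first quadrant. Along $[x_0,m]$ the angle $\alpha$ goes from $0$ to $\pi/2$, while for $y\in Q\setminus\{0\}$ the angle $\beta$ stays in $[0,\pi/2]$. By Lemma 1,

$$Q\cap\{\Phi<\Phi(m)\}\subset R_2 .$$

Take $\eta_0$ so small that $\Phi$ has negative derivative along the segment from $0$ to $a=(\eta_0,\eta_0)$. Apply Lemma 3 to $G_\eta=Q+(\eta,\eta)$. With this segment prefixed, we get a path in $Q\cap R_2$ from $m$ to a point $z'$, on which $\Phi\ge\Phi(z')$. The point $z'$ is not the corner of $G_\eta$. Its direction is therefore an outer normal to a side, with argument $\beta_*=\pi$ or $3\pi/2$. Continuing $\alpha$ from $\alpha(m)=\pi/2$ gives $\alpha(z')=\beta_*+2\pi i$ for an integer $i$.

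Let $y\notin Q$ and $\Phi(y)<\Phi(z')$. Along the path we may take $\beta\in(\pi/2,2\pi)$, so that $\alpha-\beta\in(-2\pi,0)$ at $m$. Lemma 1 gives $y\in R_3$ if $i\ge0$ and $\beta(z')\le\beta_*$, and also if $i<0$ and $\beta(z')\ge\beta_*$. Each of these two inequalities for $\beta(z')$ holds on the part outside $Q$ of one of the two half-planes in question. ∎

**Lemma 5.** *In suitable orthonormal coordinates there is a point $z=(z_1,z_2)$, $z_2>0$, with the following properties.*

*a) The value $c=\Phi(z)$ is not critical, and $z$ is a local minimum point of $\Phi$ on the half-plane $G=\{x_2\ge z_2\}$.*

*b) There is a path in $G$ from $z$ to infinity, ending in a vertical ray, on which $\Phi>c$ except at its initial point.*

*c) If $\Phi(y)<c$ and $y\notin R_4$, then $y_1>z_1$ and $y_2<0$.*

**Proof.** Let $z'=0$ and $F=\{x_2\ge0\}$, and let $d=\pm e_1$ be the direction at $z'$. Choose $a_0=\eta_0(d+e_2)$ so that $\Phi$ has negative derivative along $[0,a_0]$ and the vertical line through $a_0$ contains no stationary point. Let $a$ minimize $\Phi$ on the upward ray from $a_0$.

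Lemma 3 with $G_\eta=\{x_2\ge\eta\}$ gives a path from $a$ to a point $z$ satisfying a). The reversed path, followed by the upward ray from $a$, gives b).

If $a\ne a_0$, the direction at $a$ is horizontal. If $a=a_0$, prefix the segment $[0,a_0]$ to the path. In both cases we have a path in $F\cap R_3\cap\{\Phi\ge c\}$ from a point with horizontal direction to $z$. Normalize $\alpha(z)=-\pi/2$. The initial value of $\alpha$ is a multiple of $\pi$. After a reflection in the vertical axis, if necessary, it is at most $-\pi$.

Let $\Phi(y)<c$. If $y_2\ge0$, then $y\in R_3$. If $y_2<0$, take $\beta\in(-\pi,0)$ along the path. Then $\alpha-\beta<0$ initially, and $\alpha-\beta\ge0$ at $z$ whenever $y_1\le z_1$. Lemma 1 gives c). ∎

**4.** We now follow the level curve through $z$. Let $J$ be the component of $\{\Phi=c\}$ containing $z$. It is a simple closed $C^1$ curve. By b), the side of $J$ on which $\Phi>c$ is its exterior. Put

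$$U_j=\{\Phi<c\}\setminus R_{4+j}\qquad(j=0,1,2).$$

These bounded sets decrease with $j$ and contain $\check x$.

For $c'<c$, take a point of $\{\Phi\le c'\}$ inside $J$ that is farthest from $\check x$. Along a sequence $c'\uparrow c$, these points converge to a point $w\in J$ at maximal distance from $\check x$. They are eventually nonstationary, so by Lemma 2 and (2) they are not in $R_6$. Hence

$$w\in\overline U_2 . \tag{3}$$

Parametrize $J$ counterclockwise by arc length as $\sigma(s)$, $0\le s<\ell$, with $\sigma(0)=z$. Let $\alpha(s)$ be the continuous argument of the direction, with $\alpha(0)=-\pi/2$. The tangent has argument $\tau(s)=\alpha(s)-\pi/2$. For $s\le t$, let $b(s,t)$ be the continuous branch of $\arg(\sigma(t)-\sigma(s))$ with $b(s,s)=\tau(s)$. We claim that

$$-\pi<b(0,t)<0\quad\text{if }\sigma(t)\notin G. \tag{4}$$

Indeed, let $\xi(u)$, $u\ge0$, be the path in b). Extend $b(0,t)$ to a continuous branch $B(u,t)$ of $\arg(\sigma(t)-\xi(u))$ for $u\ge0$, $0<t<\ell$. As $u\to\infty$, this branch tends to $-\pi/2+2\pi i$, with $i$ independent of $t$. If $\sigma(t)\notin\operatorname{int}G$, then $B(u,t)$ stays in $[-\pi,0]+2\pi i$ for all $u$. By a), this applies to all small $t$. Since $b(0,t)\to-\pi$ as $t\to0$, we get $i=0$, which proves (4).

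Let $P_0=\operatorname{conv}(\overline U_0\cup\{z\})\setminus\{z\}$. By c), $P_0\subset\{y_1\ge z_1,\ y_2<z_2\}$. For $y\in P_0\setminus\sigma[0,s]$, define $\beta(s,y)=\arg(y-\sigma(s))$ by continuation in $s$ from $\beta(0,y)\in[-\pi/2,0)$. This function is jointly continuous. By (4),

$$\beta(s,\sigma(t))=b(s,t)\quad\text{if } s<t \text{ and }\sigma(t)\in P_0. \tag{5}$$

**Lemma 6.** *There are $0=s_0<s_1<s_2<s_3<\ell$, with $\sigma(s_3)=w$, such that the points $q_j=\sigma(s_j)$ and the angles $b_j=b(s_j,s_{j+1})$ satisfy*

$$b_0\ge-\frac\pi2,\qquad b_1\ge b_0+\frac\pi2,\qquad b_2\ge b_1+\frac\pi2, \tag{6}$$

$$|q_0-\check x|\le|q_1-\check x|\le|q_2-\check x|\le|q_3-\check x|. \tag{7}$$

**Proof.** We choose $s_1,s_2$ successively so that, for $j=0,1,2$, the set $P_j=\operatorname{conv}(\overline U_j\cup\{q_j\})\setminus\{q_j\}$ is convex, misses $\sigma[0,s_j]$, satisfies $\overline U_j\subset P_j\subset P_0$, and

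$$\alpha(s_j)\le\beta(s_j,y)\le\alpha(s_j)+\pi/2\qquad(y\in P_j). \tag{8}$$

All this holds for $j=0$. Suppose it holds for some $j\le1$.

*Choice of $s_{j+1}$.* By (8), $\sigma(s)\notin P_j$ for $s$ slightly greater than $s_j$. By (3), $w\in P_j$. Hence there is a first $s_{j+1}>s_j$ with $\sigma(s_{j+1})\in P_j$. We claim that

$$-2\pi\le\alpha(s)-\beta(s,y)\le0\qquad(0\le s<s_{j+1},\ \ y\in\overline U_{j+1}). \tag{9}$$

It suffices to take $y\in U_{j+1}$. By c), the difference lies in $(-\pi/2,0)$ at $s=0$. Suppose it lies outside $[-2\pi,0]$ at some $s<s_{j+1}$. The arc $\sigma[0,s]$ misses $\overline U_j$. For small $\varepsilon>0$, its image under $x\mapsto x-\varepsilon\nabla\Phi(x)$ still misses $\overline U_j$, is free of stationary points, and satisfies $\Phi(y)<\Phi<c$. This image lies in $R_{4+j}$, and the difference of the angles still crosses $0$ or $-2\pi$ along it. Lemma 1 gives $y\in R_{5+j}$, a contradiction.

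*Verification of the inductive conditions.* As $s\uparrow s_{j+1}$, (5) gives $\alpha(s)-\beta(s,q_{j+1})\to\pi/2$. Thus $q_{j+1}\notin\overline U_{j+1}$ by (9).

For $s<s_{j+1}$ the point $\sigma(s)$ is outside the convex set $P_j$. Therefore $\beta(s,y)<\beta(s,q_{j+1})+\pi$ for $y\in P_j$. Passing to the limit here and in (9) gives (8), with index $j+1$, for $y\in\overline U_{j+1}$.

So $\overline U_{j+1}$ lies in a quadrant with vertex $q_{j+1}$. It follows that $P_{j+1}$ is a convex subset of this quadrant and of $P_j\setminus\{q_{j+1}\}$. By connectedness, (8) holds on all of $P_{j+1}$.

*The turning inequality.* On $[s_j,s_{j+1}]$ put

$$\omega(s)=b(s,s_{j+1})-b(s_j,s).$$

By (5) and (8), $b_j\ge\alpha(s_j)$, so $\omega(s_j)\ge\pi/2$. An interior zero of $\omega$ would put $\sigma(s)$ on the open chord $q_jq_{j+1}$, which lies in $P_j$. Hence $\omega>0$ in the interior, and $\omega(s_{j+1})\ge0$. The last inequality says that

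$$\alpha(s_{j+1})\ge b_j+\pi/2. \tag{10}$$

*The distance inequality.* Put $r(s)=|\sigma(s)-\check x|$ and $\psi(s)=\alpha(s)-\beta(s,\check x)$. Then $r'=-\sin\psi$. Also $\psi\in[-2\pi,0]$ by (9), and $\psi(s_j)\ge-\pi/2$ by (8).

Suppose $r(s_{j+1})<r(s_j)$, and let $t<s_{j+1}$ be the last maximum point of $r$ on $[s_j,s_{j+1}]$. Then $r'(t)=0$; this holds also when $t=s_j$, because $r'(s_j)\ge0$. There are three cases.

If $\psi(t)=0$, then $r'\ge0$ just after $t$, contrary to the choice of $t$.

If $\psi(t)=-\pi$, then $t>s_j$ and $\check x$ lies on the right normal at $\sigma(t)$. The rest of $\sigma[s_j,s_{j+1}]$ is then strictly to the right of the tangent at $\sigma(t)$. By continuity, $b(t,s_{j+1})<\tau(t)<b(s_j,t)$, contrary to $\omega(t)>0$.

If $\psi(t)=-2\pi$, let $[t',t]$ be the largest interval ending at $t$ on which $\psi=-2\pi$. Then $t'>s_j$ and $r(t')=r(t)$. Just before $t'$ the derivative $r'$ is nonpositive and not identically zero. This contradicts maximality.

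Thus $r(s_j)\le r(s_{j+1})$. Having constructed $s_1$ and $s_2$, we have $w\in P_2$, so $w=\sigma(s_3)$ with $s_3>s_2$. Now (5), (8) and (10) give (6). The last inequality in (7) holds by the choice of $w$. ∎

**5.** No four points can have the position just described. This gives the main result.

**Theorem 1.** *Let $\Phi\in C^1(\mathcal E_2)$ satisfy $\Phi(\infty)=\infty$ and have finitely many stationary points, and let $\check x$ be a global minimum point. If neither $x_0$ nor its point of complete relaxation is stationary, then some process (1) reaches $\check x$ in at most seven steps. If the stationary point is unique, in particular if $\Phi\in K$, this holds for every $x_0$.*

**Proof.** The second assertion follows from the first, since a stationary $x_0$ or $m$ then equals $\check x$. Assume (2) and take the points of Lemma 6.

For $s<s_3$, the vector $w-\sigma(s)$ makes an acute angle with $w-\check x$. Hence $b_2<b(0,s_3)+\pi$. Put $b_3=b(0,s_3)+\pi$; by (4), $b_3<\pi$. The sides of the closed polygon $q_0q_1q_2q_3$ have arguments $b_0,b_1,b_2,b_3$. Its turns are

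$$b_1-b_0\ge\frac\pi2,\quad b_2-b_1\ge\frac\pi2,\quad b_3-b_2>0,\quad b_0+2\pi-b_3>\frac\pi2,$$

and they sum to $2\pi$. It is therefore a strictly convex quadrilateral, with

$$\angle q_0<\pi/2,\qquad \angle q_1\le\pi/2,\qquad \angle q_2\le\pi/2. \tag{11}$$

After a similarity, we may write

$$q_1=(-1,0),\quad q_2=(1,0),\quad q_0=(u_1,u_2),\quad q_3=(v_1,v_2),\quad \check x=(X,Y),$$

where $u_1\ge-1$, $v_1\le1$ and $u_2,v_2>0$. The middle inequality in (7) gives $X\le0$. The other two give

$$|q_0|^2-1\le2X(u_1+1)+2Yu_2\le2Yu_2,$$

$$|q_3|^2-1\ge2X(v_1-1)+2Yv_2\ge2Yv_2 .$$

The circle through $q_0,q_1,q_2$ has center $(0,Y_0)$ with $Y_0=(|q_0|^2-1)/(2u_2)\le Y$. Thus $|q_3|^2-1\ge2Y_0v_2$, and $q_3$ lies on or outside this circle. By the inscribed angle theorem, $\angle q_1+\angle q_3\le\pi$. Then $\angle q_0+\angle q_2\ge\pi$, contrary to (11). ∎

Some proviso is needed when there are several stationary points. A process started in a radially symmetric local well may be confined to one diameter of that well.

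**6.** We next construct a functional for which six steps are not enough. Use polar coordinates $r,\theta$, and let $\rho=\ln r$. Put

$$\delta=10^{-4},\qquad a=\frac\pi2+\arctan\delta,\qquad L(t)=\ln\frac{\sin a}{\sin(a-t)}\quad(0\le t<a),$$

with $L=+\infty$ for $t\ge a$. The function $L$ is convex and $L(0)=0$. Consider the set

$$E=\{(\rho,\theta):\ 0\le\theta\le5\pi/2,\ \ 5L(\theta/5)\le\rho\le L(\theta)\}.$$

For $\rho>0$, let $T(\rho)$ be the root of $L=\rho$. It increases strictly to $a$. The section of $E$ at $\rho$ lies in

$$\big[\,T(\rho),\ \min\{5T(\rho/5),\,5\pi/2\}\,\big].$$

This interval is shorter than $2\pi$. That is clear if $T(\rho)>\pi/2$, and otherwise its length is less than $4T(\rho)$. The sections lie in $[0,4]$ for $\rho\le1$, and in $[(\pi+\delta)/2,\,5\pi/2]$ for large $\rho$. A partition of unity therefore gives a number $\eta>0$ and a smooth function $\chi(\rho)$, constant near each of $\pm\infty$, such that

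$$\eta<\theta-\chi(\rho)<2\pi-\eta\quad\text{on }E.$$

Put $C=4a+\delta$ and choose three smooth functions:

- $g$, with $g'>0$, $|g|<C$, and $g(\theta)=\theta$ on $[-1,4a]$;
- $\kappa$ on $[0,2\pi]$, equal to $1$ within $\eta/2$ of the ends, equal to $0$ on $[\eta,2\pi-\eta]$, and monotone on the two remaining intervals;
- $h$, of period $2\pi$, with $|h|\le C$, equal to $-C$ on $[\eta/2,\eta]$ and to $C$ on $[2\pi-\eta,2\pi-\eta/2]$.

Take the branch of $\theta$ for which $u=\theta-\chi(\rho)\in[0,2\pi]$, and set

$$H=(1-\kappa(u))\,g(\theta)+\kappa(u)h(u),\qquad \Phi=r^4e^{-4H/\delta},\qquad\Phi(0)=0. \tag{12}$$

**Theorem 2.** *The functional (12) belongs to $K$, and no process (1) starting at $(1,0)$ reaches $\check x=0$ in fewer than seven steps.*

**Proof.** The function $H$ is smooth off the origin and satisfies $|H|\le C$. Near the origin, $\Phi$ is homogeneous of degree four. Hence $\Phi\in C^2$ and $\Phi(\infty)=\infty$.

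Off the origin, $\Phi=\exp(4(\delta\rho-H)/\delta)$. Where $\kappa<1$, we have $H_\theta=(1-\kappa)g'+\kappa'(h-g)>0$. Where $\kappa=1$, we have $H_\rho=-\chi'H_\theta$. In neither case can $\delta\rho-H$ be stationary. Thus $\Phi\in K$.

Near a point of $E$ with $\theta<4a$ we have $H=\theta$, so the direction makes the angle $a$ with the outward radius. By the law of sines, a step from such a point adds some $\Delta\in(0,a)$ to $\theta$ and adds $L(\Delta)$ to $\rho$. By convexity, at most five such steps from $\rho=\theta=0$ lead to a point with $5L(\theta/5)\le\rho\le L(\theta)$. By induction, $x_0,\dots,x_4$ lie in $E$ and have $\theta<4a$.

Write the angle of $x_4$ as $4a-\delta t$, with $t>0$. Since the fifth step lowers $\Phi$ and $H\le C$, it has $L(\Delta)<1+t$. Hence $a-\Delta>e^{-2-t}$, and the angle of $x_5$ is less than

$$5\pi/2+5\delta-\delta t-e^{-2-t}<5\pi/2 .$$

For $t<5$ the last inequality uses $e^{-7}>5\delta$. So $x_5\in E$ as well. On $E$ we have $H_\theta>0$, and therefore none of the rays from $x_0,\dots,x_5$ passes through the origin. ∎

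**7.** In space the spiral can be continued for any number of turns, because an additional coordinate can record which turn the process has reached. Let $p\ge3$ and write $x=(y,z)$, with $y\in\mathcal E_{p-1}$ and $z$ real. Let $r,\theta$ be polar coordinates in the plane of the first two components of $y$. Fix a smooth function $0\le\chi(y)\le1$ that equals $1$ for $|y|\le1$ and is positive exactly for $|y|<2$.

**Lemma 7.** *For every $N\ge1$ and $0<\delta_0<1$ there are a smooth function $V\ge-11$, with every derivative bounded, and a nonempty open set $B$, with the following properties.*

*a) $V=0$ for $|y|\ge2$, and $V_z<0$ for $|y|<2$.*

*b) In every process (1) for $V$ starting in $B$, the points $x_0,\dots,x_N$ satisfy $|y|<1$, $|z|<1$, $V<0$ and $|V_z|\le\delta_0|\nabla_yV|$.*

**Proof.** Put $\varepsilon=1/(100(N+3))$ and $r_*=(17+4N/\varepsilon^2)^{-1/2}$. Choose $A\ge1$, and then $\delta>0$, so that

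$$e^{A/2}\ge\max\{2+N\varepsilon^{-1/2},\ 4\varepsilon A/r_*^2\},\qquad 2A\delta e^{4A(N+3)}\le\delta_0\varepsilon .$$

Choose three smooth nondecreasing functions:

- $S$, vanishing on $[-4,1]$, with $S(u+2\pi)=S(u)+2\pi$;
- $\zeta(z)$, with values in $[-1,N\pi+4]$, constant for $z\le0$ and for large $z$, and equal to $A^{-1}\ln(z/\delta)$ when the latter lies in $[0,N\pi+3]$;
- $\chi_0(r)$, equal to $0$ near $0$ and to $1$ for $r\ge r_*$.

The function

$$\Theta=\chi_0(r)\,[\theta+S(\zeta(z)-\theta)]$$

does not depend on the branch of $\theta$. It is smooth, nondecreasing in $z$, and independent of $z$ for $z\le0$. Since $|S(u)-u|\le6$, we have $|\Theta|\le4(N+3)$. Set

$$V=\chi(y)\,\big[r^2-10-\varepsilon\Theta-\delta e^{A\Theta}\arctan z\big].$$

The bracket differs from $r^2-10$ by at most $0.05$ and has negative derivative in $z$. This proves a) and the bound $V\ge-11$. Let

$$B=\{|y|<1/2,\ \ r>1/4,\ \ 0<\theta<1,\ \ \delta e^{A\theta}<z<2\delta e^{A\theta}\}.$$

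On $B$ we have $V<-9.7$.

We prove the following by induction for $n\le N$. The components of $y$ beyond the first two do not change, each step increases the continued polar angle by a number in $(0,\pi)$, and

$$|y_n|<1,\qquad r_n^{-2}\le16+4n/\varepsilon^2,\qquad z_n>\delta,$$

$$\delta e^{A(\theta_n-\pi-1/2)}\le z_n\le\delta e^{A(\theta_n+1/2)}. \tag{13}$$

These assertions hold for $n=0$. If they hold up to $n$, then $z_n<1$, $r_n>r_*$ and $\zeta(z_n)-\theta_n\in(-4,1)$. So $\Theta=\theta$ near $x_n$. The radial, angular and $z$-components of $-\nabla V(x_n)$ are

$$-2r_n,\qquad \frac{\mu}{r_n},\qquad\frac{\delta e^{A\theta_n}}{1+z_n^2},\qquad\text{where }\ \mu=\varepsilon+A\delta e^{A\theta_n}\arctan z_n\in[\varepsilon,2\varepsilon].$$

Thus $v=|\nabla_yV(x_n)|\ge2\sqrt\varepsilon$, and b) holds at $x_n$.

Let $n<N$. If $|y_{n+1}|\ge1$, then $r_{n+1}^2>3/4$ and $V(x_{n+1})\ge-9.3$, which contradicts (1). Hence $|y_{n+1}|<1$ and $\gamma_n\le\varepsilon^{-1/2}$.

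The projection of the ray to the $(r,\theta)$-plane lies on a line at distance $\mu/v$ from the origin, and

$$(v/\mu)^2\le r_n^{-2}+4/\varepsilon^2 .$$

This gives the bound on $r_{n+1}$. Along the ray $d\theta/d\gamma=\mu/r^2$, so the increment of $\theta$ lies in $(0,\pi)$ and is at most $2\varepsilon\gamma_n/r_*^2$.

The increment of $z$ is positive and at most $\varepsilon^{-1/2}\delta e^{A\theta_n}$. Summing over the steps gives the upper bound in (13). On the other hand,

$$z_{n+1}-z_n\ge\frac{r_*^2\,\delta}{4\varepsilon}(\theta_{n+1}-\theta_n)e^{A\theta_n}\ge\delta e^{-A(\pi+1/2)}\big(e^{A\theta_{n+1}}-e^{A\theta_n}\big).$$

Summing gives the lower bound. ∎

**8.** It remains to place a sequence of such spirals on the way to the minimum.

**Theorem 3.** *Let $p\ge3$, and let $\varepsilon_n\to0$ be positive numbers. There is an infinitely differentiable $\Phi\in K$ on $\mathcal E_p$, with $\check x=0$, that has the following property. For every sufficiently large $n$ there is a nonempty open subset of the unit ball from which every process (1) of $n$ steps has*

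$$\Phi(x_n)-\Phi(\check x)>\varepsilon_n,\qquad |x_n-\check x|>\varepsilon_n .$$

**Proof.** For $k\ge1$, let $I_k\subset I_k'$ be the closed intervals with center $c_k=-2^{-k}$ and radii $2^{-k}/8$ and $2^{-k}/4$. The intervals $I_k'$ are disjoint. Take a smooth function $G(z)$, with $G(0)=0$ and $G(\pm\infty)=\infty$, whose derivative vanishes on the $I_k$ and has the sign of $z$ elsewhere. Put

$$g_k=G(c_k)>0,\qquad W(y)=|y|^2e^{-1/|y|^2}.$$

Choose increasing integers $N_k$ with $2\varepsilon_n<\min(g_{k+1},2^{-k-1})$ for $n>N_k$.

Let $V_k$ be given by Lemma 7 with $N=N_k$. Take $\delta_0$ there so small that $d_k=2^{-k}/(16\delta_0)-1$ exceeds $1$ and $W>g_k$ for $|y|\ge d_k$. Let $\kappa_k(z)$ be smooth, supported in $I_k'$, and equal to $1$ near $I_k$. Set

$$\Psi_k=\kappa_k(z)\Big[\lambda^{2k}V_k\Big(\frac y\lambda,\frac{z-c_k}\lambda\Big)-\chi\Big(\frac y\lambda\Big)W(y)\Big].$$

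All derivatives of $W$ vanish at $0$, so $\|\Psi_k\|_{C^k}\to0$ as $\lambda\to0$. Fix $\lambda=\lambda_k\le2^{-k}/16$ so small that:

- $11\lambda^{2k}<g_k/2$;
- $\|\Psi_k\|_{C^k}<2^{-k}$;
- $\|\Psi_k\|_{C^k}$ is less than the minimum of $|G'|$ on the closure $Z_k$ of $\{z\in I_k':\kappa_k\ne1\}$.

Then

$$\Phi=W(y)+G(z)+\sum_k\Psi_k$$

is smooth, $\Phi(0)=0$ and $\Phi(\infty)=\infty$.

We check the stationary points. For $z\in Z_k$ we have $\Phi_z<0$. For $z\in I_k'\setminus Z_k$, we have $\Phi_z<0$ if $|y|<2\lambda_k$, and $\nabla_y\Phi=\nabla W\neq0$ otherwise. For the remaining $z$ the gradient is $(\nabla W,G')$, which vanishes only at the origin. Thus $\Phi\in K$.

Fix $k$, and regard $V_k$ as a function of $x$ through the change of scale above. For $z\in I_k$,

$$\Phi\ge g_k+\lambda_k^{2k}V_k,\quad\text{with equality for }|y|\le\lambda_k. \tag{14}$$

Start in the rescaled set $B$ of Lemma 7. Suppose that the first $i<N_k$ steps form a relaxation process for $V_k$. By b), $\Phi(x_i)<g_k$, and the directions for $\Phi$ and $V_k$ agree at $x_i$.

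If $z_{i+1}\notin I_k$, the next step changes $z$ by at least $2^{-k}/16$. The last inequality in b) then gives $|y_{i+1}|\ge d_k$, so $\Phi(x_{i+1})>g_k$, which is impossible. Hence $z_{i+1}\in I_k$, and by (14) the step lowers $V_k$.

Lemma 7 therefore applies to all of the first $N_k$ steps. For $n\le N_k$ it gives $\Phi(x_n)>g_k/2$ and $|x_n|>2^{-k}/2$. Both bounds exceed $\varepsilon_n$ when $N_{k-1}<n\le N_k$. ∎

## REFERENCES

¹ I. M. Glazman, *On gradient relaxation for non-quadratic functionals*, Dokl. Akad. Nauk SSSR (1964); English translation, SovietRxiv ru-196401.94412.

² Y. Yuan, *A new stepsize for the steepest descent method*, J. Comput. Math., **24**, 149 (2006).

³ J. M. Altschuler, P. A. Parrilo, *Acceleration by stepsize hedging II*, arXiv:2309.16530.

⁴ J. Ma, Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418.

⁵ Y. Ye, K. Liu, *Silver rate is (almost) optimal for gradient descent*, arXiv:2609.09152.

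⁶ Y. Jeong, Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100.

⁷ *Adaptive gradient descent breaks the silver rate*, arXiv:2612.38130.

⁸ *Stepsize-based acceleration of gradient descent with unknown smoothness constants*, arXiv:2612.49304.

⁹ J. Bolte, E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, arXiv:2001.07999.

¹⁰ S. Zuo, *Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$*, arXiv:2008.07513.

¹¹ Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., **184**, 71 (2020).

¹² H. Hopf, *Über die Drehung der Tangenten und Sehnen ebener Kurven*, Compositio Math., **2**, 50 (1935).

¹³ H. B. Curry, *The method of steepest descent for non-linear minimization problems*, Quart. Appl. Math., **2**, 258 (1944).
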